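# Safe Stabilization of Single-Input Nonlinear Systems with Unknown Parameters by Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe stabilization of a single-input control-affine system whose constant parameter is known only to lie in a compact set. We make one identifiability assumption. At almost every time that a plant spends outside its own equilibrium set, it must also avoid the other equilibrium sets, and the plane spanned by its drift and input vectors must distinguish it from the other plants. We prove that a continuous, static, parameter-independent safe stabilizer then exists if and only if there is a continuous parameter-dependent one whose values agree wherever two equilibrium sets meet. Consequently, control Lyapunov and control barrier inequalities of different plants need to be compatible only at such states. For generic smooth families with $d$ parameters and $n\ge 2d+3$ states, the assumption holds and the agreement condition is void, so knowledge of the parameter is unnecessary. For $2\le n\le 2d+2$, this conclusion fails on an open set of families. These are existence results, and the feedback varies on fine spatial scales.

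## I. Introduction

Control Lyapunov functions (CLFs) and control barrier functions (CBFs) express stability and safety as affine inequalities in the input [2]. For one input, Wang and Krstić [1] characterize when the two inequalities are compatible and give closed-form feedback laws that satisfy both. Their plant is known exactly. This paper treats plants with an unknown parameter.

*Compatibility Within a Plant and Between Plants.* Each parameter value contributes its own pair of inequalities. The direct approach requires one input to satisfy all of them at every state, as in control sharing [3] and Lyapunov-based simultaneous stabilization [4], [5]. When the uncertainty is large, this test may fail although each plant passes the test of [1]. The usual remedy is a controller with memory, which estimates the parameter [6], [7] or searches for the control direction [8]. We ask which conflicts between plants really obstruct static feedback, and which come from the choice of CLF and CBF.

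*Scalar Structure: A Wall Sets the Input.* In incompatible regions, the law of [1] applies the single input that turns the barrier inequality into an equality. Likewise, a plant confined to a hyperplane $\xi x=\text{const}$ receives, on average, the input $-\xi f/\xi g$. This input depends on the plant, although the feedback that creates the wall does not. We build walls that confine the plants near one parameter value and have a negligible effect on those far from it. Superposing such walls gives each plant of a continuum its own effective feedback.

*Relation to Simultaneous Stabilization.* Ho-Mock-Qai and Dayawansa [9] showed that continuous static feedback can make countably many stabilizable plants simultaneously stable, though not asymptotically stable. For finite linear families they obtained asymptotic stability by time-varying feedback. Recent work shows that memory enlarges the class of linear families that linear feedback can stabilize [10]. It also shows that some compact families of discrete-time linear plants require nonlinear dynamic feedback [11].

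*Contributions: When the Parameter Need Not Be Known.*

(i) Under the identifiability assumption (Assumption 1), we give a necessary and sufficient condition for one continuous static feedback to safely stabilize a compact family of nonlinear plants. The parameter set may be a continuum of any size. The feedback obeys any strict continuous bound satisfied by the parameter-dependent design.

(ii) Under the same assumption, the compatibility test of [1], taken with a small-control bound, needs to be supplemented only at states shared by two equilibrium sets.

(iii) For generic $d$-parameter families with $n\ge2d+3$, a continuous parameter-dependent safe stabilizer can always be replaced by a parameter-independent one. The dimension bound is sharp.

*Comparison with Prior Work.* The designs in [1], [3]–[5], [12] keep the Lyapunov and barrier functions fixed. We alter their values arbitrarily little but their gradients substantially, and this removes the conflicts. Unlike [9], we obtain asymptotic stability and safety with time-invariant feedback, for uncountable families, at the price of Assumption 1. The averaged input on a wall is Utkin's equivalent control [13]. Our nested slabs borrow an idea from the venetian-blind constructions of geometric measure theory [14]. Unlike [1], we do not obtain a closed-form law.

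*Organization.* Section II states the problem, Section III gives the results, Section IV treats an example, and Section V concludes. The main proofs are in the appendices.

## II. Preliminaries and Problem Statement

*Notation:* Let $P$ be a compact metric space. A function of $(x,p)$ is *regular* if it is smooth in $x$ and all its $x$-derivatives, including the function itself, are jointly continuous. A *certificate* is a real function $W(x,p)$ such that $W$ and $\nabla_xW$ are jointly continuous. Lie derivatives are taken in $x$.

Consider the plants

$$\dot x=f(x,p)+g(x,p)u,\qquad x\in D,\quad u\in\mathbb R,\quad p\in P. \tag{1}$$

Here $f,g$ are regular, $f(0,p)=0$, and $p$ is constant. The open set $D\subset\mathbb R^n$ is the interior of the safe set and contains the origin. Put $\Omega:=D\setminus\{0\}$. A *motion* of plant $p$ is a solution in $\Omega$, on a compact time interval, with a bounded measurable input.

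**Definition 1 (Safe stabilizers).** A *scheduled safe stabilizer* is a continuous $k:D\times P\to\mathbb R$ with $k(0,p)=0$ and the following property. For each $p$, under $u=k(x,p)$, the origin is stable, and every solution starting in $D$ remains in $D$ for all $t\ge0$ and tends to the origin. A *common safe stabilizer* is a scheduled one that does not depend on $p$.

**Definition 2 (Equilibrium and ambiguous sets).** Let $\Pi_p(x):=\operatorname{span}\{f(x,p),g(x,p)\}$, and define

$$E_p:=\{x\in\Omega:\dim\Pi_p(x)\le1\},\qquad E:=\bigcup_{p\in P}E_p,$$

$$Z_p:=E\cup\{x\in\Omega:\Pi_q(x)=\Pi_p(x)\text{ for some }q\ne p\}.$$

The *equilibrium set* $E_p$ consists of the states at which plant $p$ can be held at rest, together with the zeros of $g(\cdot,p)$. The set $E$ is closed in $\Omega$ because $P$ is compact.

**Assumption 1 (Identifiability).** For each $p\in P$, every motion of plant $p$ spends zero time in $Z_p\setminus E_p$.

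To verify this assumption we use a standard fact. At almost every time at which an absolutely continuous curve lies in a submanifold, its velocity is tangent to that submanifold.

*Problem Statement:* Determine when a common safe stabilizer exists.

## III. Main Results

### A. A Necessary Condition

A common safe stabilizer is in particular a scheduled one satisfying

$$k(x,p)=k(x,q)\qquad\text{whenever }x\in E_p\cap E_q. \tag{2}$$

The existence of a scheduled safe stabilizer satisfying (2) is therefore necessary. This is a real restriction, as the scalar plants $\dot x=x\pm u$ show. It involves only the equilibrium sets, which are typically curves.

### B. Sufficiency and CLF–CBF Compatibility

The first theorem shows that one feedback can reproduce the Lyapunov and barrier inequalities of a parameter-dependent design.

**Theorem 1.** *Let Assumption 1 hold, and let $k:\Omega\times P\to\mathbb R$ be continuous and satisfy (2). Let $B,\epsilon:\Omega\to(0,\infty)$ be continuous with $|k(x,p)|<B(x)$. Let $W_1,\dots,W_m$ be certificates on $\Omega\times P$. Then there are a smooth $\kappa:\Omega\to\mathbb R$ with $|\kappa|<B$ and certificates $\widetilde W_1,\dots,\widetilde W_m$ such that, on $\Omega\times P$,*

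$$|\widetilde W_a-W_a|<\epsilon,\qquad |L_{f+g\kappa}\widetilde W_a-L_{f+gk}W_a|<\epsilon,\qquad a=1,\dots,m. \tag{3}$$

*Proof:* See Appendix A. ∎

The main result follows from Theorem 1 and a converse Lyapunov argument.

**Theorem 2.** *Let Assumption 1 hold. A common safe stabilizer exists if and only if there is a scheduled safe stabilizer $k$ satisfying (2). In that case, for any continuous $B$ with $|k(x,p)|<B(x)$ on $\Omega\times P$, the common stabilizer $\kappa$ can be chosen smooth on $\Omega$, with $|\kappa|<B$ there.*

*Proof:* See Appendix B. ∎

We now return to the setting of [1]. Let $D=\{h>0\}$ with $h\in C^1(\mathbb R^n)$. Let $V$ be a certificate on $\mathbb R^n\times P$ that is positive definite and proper in $x$ for each $p$. Let $\alpha$ be of class $\mathcal K$, and let $\alpha_h$ be a locally Lipschitz extended class-$\mathcal K$ function. Let $B$ be continuous on $D$ with $B(0)=0$; this bound plays the role of the small control property. Define the open interval

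$$I_p(x):=\{u:\ |u|<B(x),\ \ L_{f+gu}V<-\alpha(|x|),\ \ L_{f+gu}h>-\alpha_h(h)\}.$$

Apart from the bound $B$, the condition $I_p(x)\neq\emptyset$ is the compatibility condition of [1] for plant $p$.

**Corollary 1.** *Let Assumption 1 hold. Suppose that $I_p(x)\ne\emptyset$ on $\Omega\times P$, and that $I_p(x)\cap I_q(x)\ne\emptyset$ whenever $x\in E_p\cap E_q$. Then there is a common safe stabilizer with $|\kappa|\le B$.*

*Proof:* The map $(x,p)\mapsto I_p(x)$ has open graph, so its lower endpoint is upper semicontinuous and its upper endpoint is lower semicontinuous. On the compact set $\{p:x\in E_p\}$, the largest lower endpoint and the smallest upper endpoint are therefore attained. By hypothesis, the interval

$$J(x):=\bigcap_{p:\,x\in E_p}I_p(x)$$

is nonempty, where $J(x)=\mathbb R$ off $E$. Compactness of $P$ shows that $J$ also has open graph.

Partitions of unity give continuous selections $c(x)\in J(x)$ and $k_1(x,p)\in I_p(x)$. The open set $\{(x,p):c(x)\in I_p(x)\}$ contains the closed set $\{(x,p):x\in E_p\}$. Blending $c$ and $k_1$ with a Urysohn function gives a continuous $k(x,p)\in I_p(x)$ that equals $c(x)$ for $x\in E_p$.

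Set $k(0,p)=0$. The two differential inequalities make $k$ a scheduled safe stabilizer, and Theorem 2 applies. ∎

**Remark 1.** Assumption 1 cannot be dropped. Take $D=\mathbb R^2$, the double integrator, and the plant $\dot x_1=x_1-u/2$, $\dot x_2=-2x_2+u$. Both are controllable, and their equilibrium sets are disjoint. The degree argument in Appendix C shows that a stabilizer of the second plant satisfies $\kappa(s,s)>2s$ for $s>0$. The sector $\{x_2\ge x_1>0\}$ is then forward invariant for the double integrator, and $x_1$ increases in it.

**Remark 2.** For $\dot x=f_0(x)+\Phi(x)p+g(x)u$ with $p\in\mathbb R^d$, every $Z_p$ lies in the set where $[f_0\ \ g\ \ \Phi]$ has rank less than $d+2$. Assumption 1 excludes purely matched uncertainty, for which all the planes $\Pi_p$ coincide.

### C. Generic Families and the Sharp Dimension Bound

Let $P$ be a compact subset of a smooth $d$-dimensional manifold $M$. Let $\mathcal X$ be the Baire space of smooth pairs $(f,g)$ on $D\times M$ with $f(0,\cdot)=0$, in the Whitney $C^\infty$ topology.

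**Theorem 3.**

*(i) If $n\ge2d+3$, there is a residual subset of $\mathcal X$ on which Assumption 1 holds and the sets $E_p$ are pairwise disjoint. Every family in this subset that has a scheduled safe stabilizer has a common one.*

*(ii) Let $2\le n\le2d+2$ and $D=\mathbb R^n$, and suppose that $P$ has at least two interior points. Then there is a nonempty open subset of $\mathcal X$ whose members have a scheduled safe stabilizer but no common one.*

*Proof:* See Appendix C. ∎

**Remark 3.** The constructed feedback oscillates on small spatial scales and need not extend continuously to $\partial D$. We claim no quantitative margin against measurement noise or parameter variation.

## IV. Example

Consider four travelling-wave modes on a ring, driven by one actuator at an unknown position $p\in\mathbb R/2\pi\mathbb Z$:

$$\dot z_j=\mathrm ij^2z_j+e^{\mathrm ijp}u,\qquad z_j\in\mathbb C,\quad j=1,\dots,4. \tag{4}$$

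Write this as $\dot z=Az+b_pu$ on $\mathbb R^8$, and take $D=\{|z|<1\}$. By LaSalle's principle, $k=-\operatorname{Re}(b_p^*z)$ is a scheduled safe stabilizer.

No linear feedback $u=Kz$ stabilizes all the plants, because $\operatorname{tr}(A+b_pK)=Kb_p$ has zero mean over $p$. Moreover, at every $z\ne0$, each nonzero input increases $|z|^2$ for some plant. Nevertheless, Theorem 2 applies.

Let $b_q'=\partial b_q/\partial q$. We claim that, for $p\ne q$, the vectors

$$b_p,\quad Ab_p,\quad b_q,\quad Ab_q,\quad b_q'$$

are linearly independent over $\mathbb R$. By symmetry take $p=0$. A linear relation reads

$$\alpha_1+\mathrm i\alpha_2j^2+e^{\mathrm ijq}(\beta_1+\mathrm i\beta_2j^2+\mathrm i\beta_3j)=0,\qquad j=1,\dots,4.$$

Comparing moduli gives a combination of $1,j^2,j^3,j^4$ with four positive roots. It vanishes identically by Descartes' rule, so $\beta_3=0$, $|\beta_1|=|\alpha_1|$ and $|\beta_2|=|\alpha_2|$.

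For a nontrivial relation there are two cases. Either $e^{\mathrm ijq}$ is independent of $j$, which forces $q=0$, or $e^{\mathrm ijq}=\pm e^{2\mathrm i\arctan(tj^2)}$ with a fixed sign and $t\neq0$. In the second case the numbers $\arctan(tj^2)$ form an arithmetic progression, so

$$\frac{3}{1+4t^2}=\frac5{1+36t^2}=\frac7{1+144t^2}.$$

These equations require both $t^2=1/44$ and $t^2=1/234$. This proves the claim.

The sets $E_p=\{z\in\Omega:Az\in\mathbb Rb_p\}$ are therefore disjoint. If $z\in Z_p\setminus E_p$, then $w:=Az$ lies on the immersed manifold

$$\{\alpha b_p+\beta b_q:\ \alpha\in\mathbb R,\ \beta\ne0,\ q\ne p\}.$$

The velocity $\dot w=(\alpha+u)Ab_p+\beta Ab_q$ is never in the tangent space $\operatorname{span}\{b_p,b_q,b_q'\}$. Hence Assumption 1 holds. One continuous static feedback keeps (4) in the unit ball and asymptotically stabilizes it for every actuator position.

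## V. Conclusion

Under Assumption 1, conflicts between plants obstruct static safe stabilization only where their equilibrium sets meet. For generic $d$-parameter families with $n\ge2d+3$, such states do not occur, and static feedback safely stabilizes every family that a continuous parameter-dependent feedback does. How much spatial resolution the feedback needs remains open.

## Appendix A: Proof of Theorem 1

*1) Reductions.* Choose a smooth function between $\max_p|k|$ and $B$. Multiply $g$ by it and divide $k$ by it. This preserves $E_p$, $Z_p$ and the motions. We may thus assume $|k|<1$ and seek $|\kappa|<1$.

By (2), setting $c(x):=k(x,p)$ for $x\in E_p$ defines a function on $E$. It is continuous because $P$ is compact. Extend it continuously to $c:\Omega\to(-1,1)$.

For a small smooth $\delta:\Omega\to(0,\infty)$, choose a smooth $\hat c$ and a regular $\hat k$ within $\delta$ of $c$ and $k$. Let $\vartheta$ be smooth and zero on $[-2,2]$, with $|\vartheta(s)-s|\le3$. The regular function

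$$\hat c+\delta\,\vartheta\big((\hat k-\hat c)/\delta\big)$$

is within $4\delta$ of $k$ and equals $\hat c(x)$ for $x\in E_p$. At the cost of half of $\epsilon$, we may therefore assume

$$k\text{ is regular},\quad c\text{ is smooth},\quad |k|,|c|<1,\quad k(x,p)=c(x)\text{ for }x\in E_p. \tag{5}$$

Fix a compact $K$ and an open $U\supset K$ with compact closure in $\Omega$. Choose $\bar u<1$ with $|k|,|c|<\bar u$ on $\overline U\times P$. Take $\chi_0\in C_c^\infty(U;[0,1])$ equal to $1$ on $K$, and put

$$k_b:=(1-\chi_0)k+\chi_0c,$$

$$\mathcal F:=\{(1-\chi)k_b+w:\ \chi,w\in C_c^\infty(U\setminus E),\ 0\le\chi\le1,\ |w|\le\bar u\chi\}.$$

Every member of $\mathcal F$ satisfies (5) and equals $k$ outside $U$. It is independent of $p$ on $K$, and also at every state where $k$ is. Steps 2–4 find members of $\mathcal F$ whose solutions approximate those of $k$.

*2) Profiles.* A *profile* $\mathcal A$ assigns to each $(x,p)\in\Omega\times P$ a nonempty closed subinterval of $[-1,1]$, and has closed graph. An *$\mathcal A$-motion* is a motion with an input $u(t)\in\mathcal A(x(t),p)$ almost everywhere. A feedback is regarded as a singleton-valued profile.

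Write $\mathcal A^\nu\to\mathcal A$ if the following holds. Whenever, along a subsequence, $p_\nu\to p$ and $\mathcal A^\nu$-motions $x_\nu$ of the plants $p_\nu$ converge uniformly to a curve $x$ in $\Omega$, that curve is an $\mathcal A$-motion of plant $p$. This property can be checked locally in time. Call $\mathcal A$ *realizable* if $k^\nu\to\mathcal A$ for some sequence in $\mathcal F$.

We use three facts.

**(F1)** In the situation above, a subsequence of the inputs $u_\nu$ has a weak-\* limit $u$, and $x$ is the motion with input $u$. Suppose a bounded sequence $v_\nu$ has the same weak-\* limit and satisfies $v_\nu(t)\in\mathcal A(x_\nu(t),p_\nu)$ outside sets whose measure tends to zero. Then $u(t)\in\mathcal A(x(t),p)$ almost everywhere. This follows from Fatou's lemma and the semicontinuity of the endpoints of $\mathcal A$.

**(F2)** If each $\mathcal A^\mu$ is realizable and $\mathcal A^\mu\to\mathcal A$, then $\mathcal A$ is realizable.

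Indeed, exhaust $\Omega$ by compact sets $C_\mu$. By the Arzelà–Ascoli theorem, there is $k^\mu\in\mathcal F$ with the following property. Each of its solutions in $C_\mu$ of duration $1/j$, $j\le\mu$, is within $1/\mu$ of an $\mathcal A^\mu$-motion, with the parameter also changed by at most $1/\mu$. Then $k^\mu\to\mathcal A$.

**(F3)** Let $T^+,T^-$ be open sets with disjoint compact closures in $U\setminus E$. Let $\mathcal A[T^\pm]$ equal $\{\pm\bar u\}$ on $T^\pm$, equal $[-1,1]$ on $\partial T^\pm$, and equal $\mathcal A$ elsewhere. If $\mathcal A$ is realizable, so is $\mathcal A[T^\pm]$.

Indeed, let $k^\nu\to\mathcal A$. Take cutoffs $\chi_\nu^\pm$ that equal $1$ on $T^\pm$ and have disjoint supports shrinking to $\overline{T^\pm}$. Then

$$(1-\chi_\nu^+-\chi_\nu^-)k^\nu+\bar u(\chi_\nu^+-\chi_\nu^-)$$

belongs to $\mathcal F$ and converges to $\mathcal A[T^\pm]$.

*3) Selective Walls.* For $\eta>0$, let $\mathcal K_\eta:=[k-\eta,k+\eta]\cap[-1,1]$.

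**Lemma 1.** *Let $x_0\in U\setminus Z_{p_0}$ and $\eta>0$. There is an open neighborhood $N$ of $(x_0,p_0)$ with the following property. If $\mathcal A\supset\mathcal K_\eta$ is realizable, then so is the profile $\mathcal A'$ that equals $\mathcal K_\eta$ on $N$ and $\mathcal A$ elsewhere.*

*Proof:* **The outer wall.** Put $X_u:=f(x_0,p_0)+ug(x_0,p_0)$ and $s_0:=k(x_0,p_0)$. Since $x_0\notin E$, there is a row vector $\xi_0$ with $\xi_0X_u=u-s_0$ for all $u$. Let $r:=-\xi_0f/\xi_0g$, so that $r(x_0,p_0)=s_0$.

Choose a ball $Q$ about $x_0$, with $\overline Q\subset U\setminus E$, and an open set $S\ni p_0$ such that

$$\xi_0g\ge\tfrac12\quad\text{and}\quad r\in\mathcal K_\eta\qquad\text{on }Q\times S.$$

**The inner walls.** Let $q\in P\setminus S$. The planes $\Pi_q(x_0)$ and $\Pi_{p_0}(x_0)$ differ, so $X_s\in\Pi_q(x_0)$ for at most one $s$. Choose $s\in(s_0,\bar u)$ with $X_s\notin\Pi_q(x_0)$.

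Some row vector annihilates $X_s$ and $g(x_0,q)$ and takes the value $1$ on $f(x_0,q)$. Perturb it slightly within the annihilator of $X_s$ so that it does not annihilate $g(x_0,p_0)$, and rescale it. We obtain $\xi$ with

$$\xi X_u=u-s,\qquad \xi\big(f(x_0,q)+ug(x_0,q)\big)\ne0\quad\text{for }|u|\le1.$$

The second property persists under small changes of $q$, $x_0$ and $\xi$. By compactness, there are open sets $O_1,\dots,O_L$ covering $P\setminus S$, with corresponding vectors $\xi_l$ and numbers $s_l$. After a small perturbation and reordering,

$$\xi_lX_u=u-s_l,\qquad s_0<s_1<\dots<s_L<\bar u.$$

Shrink $Q$, and choose an open $S_1$ with $p_0\in S_1\subset S$, so that for all $|u|\le1$

$$\xi_l(f+ug)\ne0\quad\text{on }\overline Q\times\overline{O_l},\qquad 1\le l\le L, \tag{6}$$

$$(\xi_l-\xi_{l+1})(f+ug)>0\ \ (0\le l<L),\qquad \xi_L(f+\bar ug)>0\qquad\text{on }Q\times S_1. \tag{7}$$

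For (7), note that the values at $(x_0,p_0)$ are $s_{l+1}-s_l$ and $\bar u-s_L$.

Let $Q_1$ be a smaller concentric ball. For integers $\nu\ge5$ define

$$\Sigma_l:=\{x:\ \nu^{2l+1}\xi_lx\in\mathbb Z+(1/\nu,2/\nu)\},\qquad T_\nu^+:=Q_1\cap\Sigma_0\cap\dots\cap\Sigma_L.$$

In the coordinate $\theta_l:=\xi_lx$, the slabs of $\Sigma_l$ have period $\pi_l:=\nu^{-2l-1}$ and width $\pi_l/\nu$.

Define $T_\nu^-$ in the same way, with $(g,k,\xi_0)$ replaced by $(-g,-k,-\xi_0)$. Use the same $S$, and choose $Q,Q_1,S_1$ to serve both constructions. The closures of $T_\nu^+$ and $T_\nu^-$ are disjoint, because their level-zero slabs have disjoint closures.

Set $N:=Q_1\times S_1$. By (F2) and (F3), it suffices to show that $\mathcal A[T_\nu^\pm]\to\mathcal A'$. Let $p_\nu\to p$, $x_\nu\to x$ and $u_\nu\to u$ be as in (F1). Working locally in time, we may assume that the $x_\nu$ either avoid $\overline{Q_1}$, where there is nothing to prove, or stay in $Q$.

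**Case 1 ($p\notin S$).** Eventually $p_\nu\in O_l$ for some fixed $l$. By (6), $\theta_l$ is monotone along $x_\nu$, with speed bounded away from zero. The time spent in $\overline{\Sigma_l}$, and hence in $\overline{T_\nu^+}$, is therefore $O(1/\nu)$. The same holds for $T_\nu^-$. By (F1), $u\in\mathcal A$ almost everywhere.

**Case 2 ($p\in S$).** Let $\Sigma$ be the union of the closed level-zero slabs of both constructions. Put $v_\nu:=r(x_\nu,p_\nu)$ when $x_\nu\in\Sigma$, and $v_\nu:=u_\nu$ otherwise. Then $v_\nu\in\mathcal A(x_\nu,p_\nu)$, because $r\in\mathcal K_\eta\subset\mathcal A$. Moreover,

$$u_\nu-v_\nu=\frac{\mathbf 1_\Sigma(x_\nu)\,\dot\theta_0}{\xi_0g(x_\nu,p_\nu)}.$$

The numerator is bounded. Its integral over any time interval is $O(1/\nu)$, by the substitution $\theta=\theta_0(t)$. The denominator converges uniformly to a positive function. Thus $u_\nu-v_\nu\to0$ weak-\*, and (F1) gives $u\in\mathcal A$ almost everywhere.

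**Case 3 (a time interval on which $(x(t),p)\in N$).** For large $\nu$, we prove the following claim by downward induction on $l$:

> While $x_\nu$ stays in $Q_1\cap\Sigma_0\cap\dots\cap\Sigma_{l-1}$, the coordinate $\theta_l$ cannot decrease by more than $2\pi_l$.

A larger decrease would include a downward crossing of a whole slab of $\Sigma_l$. During that crossing, $x_\nu\in\Sigma_l$ and $\theta_l$ falls by $\pi_l/\nu$.

For $l=L$ this is impossible. The motion is then in $T_\nu^+$, so $u_\nu=\bar u$ and $\dot\theta_L>0$ by (7).

For $l<L$, (7) gives $\dot\theta_{l+1}<\dot\theta_l$. During the crossing, $\theta_{l+1}$ therefore falls by at least $\pi_l/\nu=\nu\pi_{l+1}>2\pi_{l+1}$. This contradicts the claim for $l+1$.

The claim for $l=0$ shows that $\xi_0x(t)$ is nondecreasing. The same argument with $T_\nu^-$ shows that it is nonincreasing. Hence $u=r\in\mathcal K_\eta$ almost everywhere on the interval.

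Together, the three cases show that $x$ is an $\mathcal A'$-motion. ∎

*4) The Feedback $k$ Is Realizable.* Fix $\eta>0$. The profile $\mathcal A^0:=\operatorname{conv}(\{k_b\}\cup\mathcal K_\eta)$ is realizable because $k_b\in\mathcal F$.

Cover $\{(x,p):x\in U\setminus Z_p\}$ by countably many neighborhoods $N_j$ from Lemma 1. Let $\mathcal A^j$ equal $\mathcal K_\eta$ on $N_1\cup\dots\cup N_j$ and $\mathcal A^0$ elsewhere. By induction, every $\mathcal A^j$ is realizable.

Consider a limit of $\mathcal A^j$-motions as $j\to\infty$. The profiles decrease, so by (F1) its input lies almost everywhere in every $\mathcal A^j$. By Assumption 1, at almost every time one of the following holds:

- $x(t)\notin U$ or $x(t)\in E_p$. Then $k_b=k$, so $\mathcal A^0=\mathcal K_\eta$.
- $x(t)\in U\setminus Z_p$. Then $(x(t),p)$ belongs to some $N_j$.

Thus $\mathcal A^j\to\mathcal K_\eta$. Applying (F2) as $j\to\infty$ and then as $\eta\to0$ gives $k^\nu\in\mathcal F$ with $k^\nu\to k$.

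*5) Certificates.* Put $F:=f+gk$ and $F^\nu:=f+gk^\nu$, with flows $\varphi_t$ and $\varphi_t^\nu$. Take $\rho\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\overline U$.

For small $\tau>0$, motions with $|u|\le1$ that start in $\operatorname{supp}\rho$ stay in a fixed compact subset of $\Omega$ for time $\tau$. By Step 4, the Arzelà–Ascoli theorem, and uniqueness of solutions of $F$, we have $\varphi^\nu\to\varphi$ uniformly on $[0,\tau]\times\operatorname{supp}\rho\times P$.

For a certificate $W$, suppress $p$ and define

$$W^\nu(x):=\frac1\tau\int_0^\tau W(\varphi_t^\nu x)\,dt,\qquad \widetilde W:=W+\rho\,(W^\nu-W).$$

Since $F^\nu=F$ wherever $\rho\ne1$,

$$L_{F^\nu}\widetilde W=(1-\rho)L_FW+\rho\,\frac{W(\varphi_\tau^\nu x)-W(x)}{\tau}+(W^\nu-W)L_{F^\nu}\rho.$$

Choose first $\tau$ small and then $\nu$ large. Then $\widetilde W$ and $L_{F^\nu}\widetilde W$ are uniformly as close as desired to $W$ and $L_FW$. They are unchanged outside $\operatorname{supp}\rho$. One choice serves all $m$ certificates.

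*6) Globalization.* Cover $\Omega$ by compact sets $K_j$, with corresponding $U_j$ and $\rho_j$ such that the supports of the $\rho_j$ are locally finite. Apply the preceding construction successively, which is possible because it preserves (5). At stage $j$, allow an error smaller than $2^{-j-1}\min_{\operatorname{supp}\rho_j}\epsilon$.

Near each state only finitely many changes occur. The resulting feedback is smooth, has modulus less than $1$, is independent of $p$ on every $K_j$, and satisfies (3). ∎

## Appendix B: Proof of Theorem 2

Necessity was noted in Section III-A. For sufficiency, put $F_p:=f+gk$.

*1) A Parameter-Dependent Certificate.* We use Kurzweil's converse theorem [15], [16]. A continuous vector field on $D$ with the properties in Definition 1 has a smooth, positive definite Lyapunov function that is proper on $D$ and has negative derivative on $\Omega$. Let $V_q$ be such a function for $F_q$.

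Exhaust $\Omega$ by compact sets $K_j$. For each $j$ and $q$, choose a smooth nondecreasing $\vartheta:[0,\infty)\to[0,1]$ that equals $0$ near zero, equals $1$ for large arguments, and has $\vartheta'>0$ on $V_q(K_j)$. The gradient of $\vartheta\circ V_q$ has compact support in $\Omega$. For $p$ near $q$, its derivative along $F_p$ is therefore nonpositive on $\Omega$ and negative on $K_j$.

A finite partition of unity on $P$ combines these functions into a certificate $Y_j$ with the following properties:

- $0\le Y_j\le1$ and $L_{F_p}Y_j\le0$, with all inequalities strict on $K_j\times P$;
- for all $p$, $Y_j=0$ on a fixed neighborhood of the origin and $Y_j=1$ outside a fixed compact subset of $D$.

Choose $\gamma_j>0$ with $\sum\gamma_j=1$ and $\sum\gamma_j\sup|\nabla_xY_j|<\infty$. Set

$$Y:=\sum_j\gamma_jY_j,\qquad W:=\frac{Y}{1-Y}.$$

Then $W>0$ and $L_{F_p}W<0$ on $\Omega\times P$. Uniformly in $p$, $W$ tends to $0$ at the origin and to infinity as $x$ leaves compact subsets of $D$.

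*2) The Common Feedback.* Apply Theorem 1 to $W$, with

$$\epsilon(x):=\tfrac12\min_p\min\{W,-L_{F_p}W\}$$

and with $B$ replaced by $\min\{B,\ \max_p|k|+|x|\}$. Then $\kappa$ extends continuously by $\kappa(0)=0$. On $\Omega\times P$ we have

$$\tfrac12W<\widetilde W<\tfrac32W,\qquad L_{f+g\kappa}\widetilde W<0.$$

For every $p$, the function $\widetilde W(\cdot,p)$, extended by zero at the origin, is a strict Lyapunov function that is proper on $D$. Hence $\kappa$ is a common safe stabilizer. ∎

## Appendix C: Proof of Theorem 3

*1) Generic Families.* We use the multijet transversality theorem [17, Ch. II]: for a residual set of maps, the jets at distinct points are transverse to a given countable collection of submanifolds. All our conditions concern $x\ne0$. The perturbations can be supported away from $x=0$, so the theorem applies within $\mathcal X$. Let $n\ge2d+3$. The following statements hold generically.

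**(a) The equilibrium sets form an immersed manifold.** The condition $f=g=0$ has codimension $2n>n+d$ and does not occur. The condition $x\in E_q$ is locally a regular equation $\Theta(x,q)=0$ in $\mathbb R^{n-1}$. Its solutions form a manifold of dimension $d+1$.

Failure of injectivity of $\partial_q\Theta$ has codimension $n-d>d+1$, so the projection of this manifold to $\Omega$ is an immersion. Thus $E$ is covered by countably many embedded pieces $\{\psi=0\}$, where $\psi$ is a submersion into $\mathbb R^\ell$ and $\ell:=n-d-1\ge d+2$.

**(b) The equilibrium sets are disjoint.** For $p\ne q$, the condition $x\in E_p\cap E_q$ has codimension $2(n-1)>n+2d$ and does not occur.

**(c) Plant $p$ spends zero time in $E\setminus E_p$.** The triples $(x,p,q)$ with $x\in E_q$ and $p\ne q$ form a manifold of dimension $2d+1$. At such a triple, $X:=f(x,p)+ug(x,p)$ is nonzero for every $u$, by (b). With Lie derivatives taken along plant $p$, consider the two systems

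$$L_f\psi=L_g\psi=0, \tag{8}$$

$$L_f\psi+uL_g\psi=0,\qquad L_XL_f\psi+uL_XL_g\psi+u'L_g\psi=0. \tag{9}$$

The relevant jet of $\{\psi=0\}$ is determined by the jet of the family at $(x,q)$. Each system imposes $2\ell$ independent conditions on the jet at $(x,p)$. For (9), vary the value of $f$ and its derivative in the direction $X\neq0$.

Allowing arbitrary $u,u'\in\mathbb R$ leaves codimension at least $2\ell-2>2d+1$. Neither system has a solution.

Suppose a motion of plant $p$ spends positive time in $\{\psi=0\}\setminus E_p$. At almost all such times, $L_f\psi+uL_g\psi=0$. Since (8) is excluded, some component satisfies $L_g\psi_i\ne0$ on a set of these times of positive measure. There $u$ equals the smooth function $r:=-L_f\psi_i/L_g\psi_i$.

Differentiating $L_f\psi+rL_g\psi=0$ at almost every such time gives (9) with $u'=L_Xr$. This is a contradiction.

**(d) Plant $p$ spends zero time in $Z_p\setminus E$.** For $p\ne q$ and $x\notin E_p\cup E_q$, the condition $\Pi_p(x)=\Pi_q(x)$ is locally a regular equation $\Xi(x,p,q)=0$ in $\mathbb R^{2n-4}$. Its solution set has dimension $2d+4-n\le1$. If $n>2d+3$, this set is countable.

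If $n=2d+3$, it consists of curves $(x(s),p(s),q(s))$. Failure of injectivity of $d\Xi$ on $\Pi_p\times T_pM\times T_qM$ has codimension

$$(2n-4)-(2d+2)+1=n-2\ge1.$$

Except at countably many points, therefore, $x'(s)\notin\Pi_{p(s)}(x(s))$.

Off $E_p$, the velocity of plant $p$ is a nonzero vector of $\Pi_p$. The plant thus spends zero time in a countable set, and zero time at the points of these arcs where $p(s)=p$.

Statements (b)–(d) and Theorem 2 prove part (i).

*2) A Sign Constraint.* Consider the controllable plant

$$\dot y_j=y_{j+1}\quad(j<n),\qquad \dot y_n=y_1+u. \tag{10}$$

Let a plant be $C^1$-close to (10) on the ball $\mathcal B=\{|y|\le2\}$, with drift vanishing at zero. Its equilibria over $\mathcal B$ form one arc $(y(s),u(s))$ that is close to $(se_1,-s)$ and passes through $(0,0)$ at $s=0$. We claim that every continuous global stabilizer $\kappa$ satisfies

$$s\,\big(\kappa(y(s))-u(s)\big)<0\qquad\text{for }s\ne0. \tag{11}$$

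By straight-line homotopy of feedbacks, the degree of the closed-loop field on $\mathcal B$ depends only on the signs of $\kappa-u$ at the two ends of the arc. The feedbacks $3$, $-3$, $0$ and $-2y_1$ realize the four sign patterns. Their degrees are $0$, $0$, $-(-1)^n$ and $(-1)^n$, respectively.

A globally asymptotically stable field has degree $(-1)^n$ [18, Thm. 52.1], so $\kappa$ has the last pattern. The sign is constant on each half of the arc, since the origin is the only closed-loop equilibrium. This proves (11).

*3) Sharpness.* Let $p_1\ne p_2$ be interior points of $P$. We choose diffeomorphisms $\Phi_p$ of $\mathbb R^n$, smooth in $p$ and equal to the identity outside a fixed compact subset of $\mathbb R^n\setminus\{0\}$, as follows.

Let $\Phi_{p_1}$ be the identity. Let $\Phi_{p_2}$ send $-e_1$ to $e_1$, with its derivative there sending the vector $e_1$ to $e_2$. Such a map is reached by a compactly supported isotopy of $\mathbb R^n\setminus\{0\}$, because $n\ge2$. Interpolate with a bump function in $p$. Then compose with localized translations to prescribe $\partial_p\Phi_p(e_1)$ at $p_1$ and $\partial_p\Phi_p(-e_1)$ at $p_2$.

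Since $n\le2d+2$, these $2d$ vectors can be chosen so that, together with $e_1$ and $e_2$, they span $\mathbb R^n$. The two sheets of $(s,p)\mapsto\Phi_p(se_1)$ through $(1,p_1)$ and $(-1,p_2)$ then meet transversally.

Let plant $p$ be the image of (10) under $\Phi_p$, and consider any sufficiently close family in $\mathcal X$. A stabilizing linear gain for (10), composed with $\Phi_p^{-1}$, is a scheduled stabilizer of this family. Indeed, the transported quadratic Lyapunov function still decreases when the perturbations of $D_xf$ and $g$ are uniformly small.

The transversal intersection also persists. At the intersection point $x$, (11) requires $\kappa(x)<-1/2$ for a plant near $p_1$ and $\kappa(x)>1/2$ for a plant near $p_2$. No common stabilizer exists, which proves part (ii). ∎
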